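# Nearly optimal disturbance gain in event-triggered stabilization of unknown linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A call for help must convey both that something has just happened and how serious it is. A sensor that knows no bound on the disturbance faces the same task, and this paper determines its cost in control performance. We study a continuous-time, linear, time-invariant plant whose state is measured exactly. The sensor sends packets of $g\ge0$ bits, one at a time, with synchronized clocks and an unknown delay of at most $\gamma$. Let $C=\ln(2^g+1)/\gamma$ and, for large $r$, let $\psi^*(r)$ be $r$ times the open-loop gain of the plant over a time $C^{-1}\ln(\ln r\,\ln\ln r)$. We prove that no deterministic policy achieves input-to-state practical stability unless the plant is stabilizable with entropy rate below $C$, and that none achieves a disturbance gain $o(\psi^*)$. Conversely, a single event-triggered policy stabilizes all these plants, for given dimensions, without a model or a disturbance bound. Its gain is $O(\omega\psi^*)$, where $\omega$ is prescribed in advance and may tend to infinity arbitrarily slowly. If the plant lies in a known compact set of such plants, the factor $\omega$ can be removed. For a scalar plant with pole $0<A<C$, the optimal order of the gain is therefore $r(\ln r\,\ln\ln r)^{A/C}$.

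## I. Introduction

Data-rate theorems [1], [2], [3] say that a linear plant can be stabilized over a digital link only if information reaches the controller at least as fast as the unstable modes generate it. Part of this information can travel in the timing of the packets, as is known for channels with random [4] and bounded [5] delays. In control, the work [6] exploits the times of level crossings, and [7] treats silence as a free symbol. The work [8] quantifies how a bounded delay erodes timing information, while [9] considers random delays and packets without payload.

Our starting point is the work [10] of Khojasteh, Hedayatpour, Cortés, and Franceschetti, which brings disturbances into this picture. For scalar plants and threshold triggers, it gives sufficient payload rates for input-to-state practical stability (ISpS) and, in the real case, necessary ones. Its design relies on two pieces of prior knowledge. The threshold and the packet size are computed from a bound on the disturbance, and the decoder uses the exact plant model to turn a time into a state estimate.

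Each of these assumptions has been studied for links that do not use timing. Without a disturbance bound, the works [12], [13], [14] build on the zooming quantizer of [11] to obtain input-to-state stability with nonlinear gains. Martins [15] proves that a linear gain is impossible for unstable plants under finite-set feedback. The work [16] bounds the rate needed for a given $H_\infty$ cost when only the initial state is uncertain. Without an exact model, [17], [18] derive rate conditions that tighten as the uncertainty grows, in settings different from ours, and [19] combines supervisory control with dynamic quantization.

These works do not determine how close to linear the disturbance gain can be, or how much is lost when the model is unknown as well. We address both questions for vector plants with constant parameters and exact state measurements, using the channel of [10] with a fixed packet size.

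We make three contributions. First, for any compact set of stabilizable plants with entropy rate below $C=\ln(2^g+1)/\gamma$, we design one policy that renders each of them ISpS with gain $O(\psi^*_A)$, where $\psi^*_A$ is the explicit function (4) of the true plant (Theorem 1). Second, we show that no deterministic policy can stabilize any other plant or achieve a gain $o(\psi^*_A)$, even with an exact model and acknowledgments (Theorem 2). This determines the optimal order of the gain, including its iterated logarithm. Third, we remove the compact set, at the price of an arbitrarily slowly growing factor in the gain (Theorem 3). Thus one policy stabilizes every plant of the given dimensions that any policy can stabilize. As in [10], our stability bounds contain a constant offset, so the results concern large disturbances.

Several ingredients are borrowed. These are silence as a letter [5], [7], finite sets of open-loop inputs [3], zooming [11], switching through a list of candidate controllers [20], [21], and synchronization by a forbidden pattern [22]. The new ingredients are an interruptible code for the size of a growing state, which is shorter than any prefix-free code, and a lower bound that counts disturbances over all amplitudes and starting times at once.

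## II. Problem formulation

The plant is¹

$$\dot x(t)=Ax(t)+Bu(t)+w(t),\tag{1}$$

with $x(t),w(t)\in\mathbb R^n$, $u(t)\in\mathbb R^m$, and constant matrices $A$ and $B$. The disturbance is measurable and locally bounded. No bound on $w$ or $x(0)$ is known.

The sensor measures $x$ exactly. Its $k$th packet carries $g$ bits, leaves at time $t_s^k$, and arrives without error at time $t_c^k$, where

$$0\le t_c^k-t_s^k\le\gamma,\qquad t_s^{k+1}\ge t_c^k.\tag{2}$$

The integer $g\ge0$ and the bound $\gamma>0$ are known, the delays are otherwise arbitrary, and the clocks are synchronized. When $g=0$, all information is carried by timing.

A *policy* is a pair of deterministic causal rules. The sensor chooses transmission times and payloads from the past of the state and the past reception times. The controller chooses a locally integrable input from the packets received and their reception times.

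**Definition 1.** A policy renders (1) *ISpS with gain* $\psi\in\mathcal K_\infty$ if there are $\xi\in\mathcal{KL}$ and $d\ge0$ such that, for all initial states, disturbances, and delays,

$$|x(t)|\le\xi(|x(0)|,t)+\psi(|w|_t)+d,\qquad t\ge0.\tag{3}$$

For fixed $\gamma$ this is the notion used in [10], now required for disturbances of every size.

The *entropy rate* $h(A)$ is the sum of the positive real parts of the eigenvalues of $A$, counted with multiplicity. Put $K=2^g+1$ and $C=(\ln K)/\gamma$. With $\bar r=r+e^e$, define

$$\Phi(t)=\int_0^t\|e^{As}\|\,ds,\qquad T(r)=\frac{\ln(\ln\bar r\,\ln\ln\bar r)}{C},\qquad \psi_A^*(r)=r\,\Phi(T(r)).\tag{4}$$

Up to a constant, $\psi_A^*(r)$ is the largest effect of a disturbance of size $r$ that goes unanswered for a time $T(r)$. Let $\lambda$ be the largest real part of an eigenvalue of $A$, and let $\mu$ be the size of the largest Jordan block with that real part. Then

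$$\psi_A^*(r)\asymp\begin{cases}r\,(\ln r)^{\lambda/C}(\ln\ln r)^{\lambda/C+\mu-1},&\lambda>0,\\ r\,(\ln\ln r)^{\mu},&\lambda=0,\\ r,&\lambda<0.\end{cases}$$

We have $\|e^{At}\|\le1+\|A\|\Phi(t)$ and $\Phi(t+s)\le\Phi(s)+e^{\|A\|s}\Phi(t)$. Hence, for $t\ge\min\{\gamma,1/C\}$ and $s\ge0$,

$$\sup_{0\le\tau\le t}\|e^{A\tau}\|\le c\,\Phi(t),\qquad \Phi(t+s)\le c\,e^{cs}\,\Phi(t),\tag{5}$$

where $c$ depends only on the channel and on a bound for $\|A\|$.

¹ *Notation.* $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the induced norm, and $|w|_t=\sup_{0\le s\le t}|w(s)|$. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ are the usual comparison classes. We write $f_1\asymp f_2$ if $f_1/f_2$ stays between two positive constants for large arguments. The string $0^a$ consists of $a$ zeros. The constant $c$ may change from line to line.

## III. Event-triggered design

Call $[k\gamma,(k+1)\gamma)$ *slot* $k$, and write $x_k=x(k\gamma)$. Identify the $2^g$ payloads and silence with the *letters* $0,\dots,K-1$. At time $k\gamma$ the sensor selects a letter $\sigma_k$. It sends the corresponding packet, if any, at time $t_k=(k+1-2^{-k})\gamma$.

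The windows $[t_k,t_k+\gamma]$ are disjoint, and the $k$th one ends before $(k+2)\gamma$. Consequently (2) holds without acknowledgments, Zeno behavior cannot occur, and the input in slot $k$ may depend on $\sigma_0,\dots,\sigma_{k-2}$. From now on we describe the design in terms of letters.

The sensor uses short messages while the state is below or near a triggering threshold. It uses a long message to reset the threshold when the state jumps far above it.

### A. Codebooks and frames

**Definition 2.** A *codebook* consists of an integer $L\ge4$, a set $\mathcal U$ of at most $K^{L-3}-1$ continuous inputs on $[0,\gamma]$, and a map $\kappa$ from the closed unit ball of $\mathbb R^n$ to $\mathcal U$. It is *valid* for a plant, with margin $\epsilon\in(0,1]$, if $|x_L|\le1/2$ whenever $|x_0|\le1$, $|w|\le\epsilon$, and the input is zero in the first $L-1$ slots and $\kappa(x_0)$ in the last one.

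**Lemma 1.** *If $(A,B)$ is stabilizable and $h(A)<C$, then some codebook is valid, with a common margin, for all plants in a neighborhood of $(A,B)$.*

The proof is in the Appendix.

The design starts from a finite or infinite list of codebooks $(L_i,\mathcal U_i,\kappa_i)$, $i=1,2,\dots$, and a nondecreasing integer-valued function $N$ on $[0,\infty)$ with

$$N(2^y)\le N(y)+1,\qquad y\ge0.\tag{6}$$

Iterating (6) gives $N(y)=o(\ln\ln y)$. The function $N$ is constant in Theorem 1 and unbounded in Theorem 3.

The *size* of codebook $i$ is the largest of $i$, $L_i$, and the sup norms of its inputs. Let $p(y)$ be the largest $p$ such that codebooks $1,\dots,p$ have size at most $N(y)$. We require $p(0)\ge1$, so that $N\ge4$. Put

$$H(y)=(N(y)+2)^2,\qquad Z(y)=2H(y).$$

The sensor and the controller each store an *exponent* $j$ and an index $i\le p(j)$. The triggering threshold is $2^j$. Initially $i=1$ and $j=\underline y$, where $\underline y$ is a large integer fixed below.

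A *frame* is a string $1\,\mathsf s\,1\,1$ of length $L_i$. One value of $\mathsf s$ marks a *zoom frame*. The other values mark *control frames* and are mapped onto $\mathcal U_i$. Frames are executed as follows.

- In a control frame naming $\upsilon\in\mathcal U_i$, the input is $2^j\upsilon$ in the last slot and zero before. We say that this input has exponent $j$. Afterwards $j$ decreases by one if $j>\underline y$.
- In a zoom frame, the input is zero. Afterwards $j$ increases by $Z(j)$ and $i$ increases by one.

In both cases $i$ is then reset to $1$ if it exceeds $p(j)$. The two closing letters ensure that $\mathsf s$ has arrived when the input is due.

### B. Words that encode the size of the state

For an integer $b\ge1$, let

$$a=a(b)=a_0+\lceil\log_Kb\rceil,\qquad N_b=N(K^{a+b}).$$

Since $b\le K^a$, we have $N_b\le N(K^{2K^a})=o(a)$. Fix an integer $a_0\ge6$ so large that $N_b\le a(b)-2$ for all $b$. Note that $a(b+1)\le a(b)+1$.

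A *word of order* $b$ is a string

$$0^a\;1\;\mathsf v\;1\;\mathsf f\;1\;0^{N_b}\;1,\tag{7}$$

where $\mathsf v$ has $b$ letters and does not contain $0^{a-1}$, and $\mathsf f$ has $a-2$ letters. Its length is

$$\ell_b=2a+b+N_b+2\le3a+b\le K^a.$$

The *tail* of a word is the part that starts at its first $1$. It has $a+b+N_b+2$ letters and does not contain $0^{a-1}$. There are at least $K^b(1-bK^{1-a})\ge K^b/2$ choices of $\mathsf v$, which we number $0,1,2,\dots$.

To compute the *value* of a word, let $\nu$ be the number of $\mathsf v$ and start from the interval $[\nu K^a,(\nu+1+N_b)K^a]$. For each letter of $\mathsf f$ in turn, divide the current interval into $K$ equal closed parts, keep the part named by the letter, and extend it to the right by $N_b$. The value is the final right endpoint, rounded up, plus $N_b(N_b+2)$. Since $\nu+1\le K^b$, every word satisfies

$$\text{value}\le K^{a+b}+2aK^a.\tag{8}$$

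For an integer $y$, let $b(y)$ be the least $b\ge1$ with $K^{a(b)+b}>2y$, and put $\ell(y)=\ell_{b(y)}$. For large $y$, with $b=b(y)$ and $a=a(b)$, minimality gives

$$2y<K^{a+b}\le2K^2y,\tag{9}$$

and therefore $K^a\le K^{a_0+1}b=O(\ln y)$. Fix $\underline y$ so large that, for all $y\ge\underline y$, we have (9) and

$$(2a+Z(y))K^a\le y/2,\qquad 2N(2y)Z(2y)\le y,\qquad 3K^2y\le2^y.\tag{10}$$

For such $y$ it follows that

$$N(y)\le N_b\le N(y)+1,\qquad \ell(y)\le\log_K(y\ln y)+cN(y).\tag{11}$$

### C. Triggering and decoding rules

The *level* $y_k$ is the least integer $y\ge\underline y$ with $|x_k|\le2^y$. The *decision times* are time $0$ and the ends of frames and of completed announcements, which we now define. At a decision time $k\gamma$, the sensor acts as follows.

1. If $y_k\le j$, it sends a control frame naming $\kappa_i(2^{-j}x_k)$.
2. If $j<y_k\le j+H(j)$, it sends a zoom frame.
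3. If $y_k>j+H(j)$, it starts an *announcement* of level $y=y_k$.

An announcement of level $y$ is the transmission of a word of order $b=b(y)$ with $\nu=\lfloor y/K^a\rfloor$. This number is available by (9). Let $\bar y_k$ be the largest level observed since the announcement started. A letter of $\mathsf f$ selected in slot $k$ names a part of the current interval that contains $\bar y_k$. When the word is complete, the sensor sets $j$ to its value and $i$ to $1$.

If $y_k>\bar y_{k-1}+N_b$ while letters remain to be sent, the sensor *abandons* the announcement and immediately starts one of level $y_k$. Any zeros at the end of the sequence sent so far count as the beginning of the new word. The order does not decrease, so there are at most $a$ such zeros. Thus the first $1$ of every announcement is preceded by exactly $a$ zeros.

The controller reads consecutive blocks of $L_i$ letters and executes each as a frame, ignoring its last two letters. If a block begins with $0$, the controller instead becomes *idle* at that letter and applies zero input. It stays idle until the sequence read so far ends with a word. It then accepts the longest such word, sets $j$ to its value and $i$ to $1$, and resumes reading blocks at the next letter.

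**Remark 1.** For constant $N$, an announcement takes $\log_K(y\ln y)+O(1)$ slots. No prefix-free code for the integers, such as those of [23], is this short, because $\sum_y1/(y\ln y)$ diverges. Our words can occur inside one another, so the controller may accept a word that was not intended. We show below that the resulting inputs are no larger in order than the state already is. •

## IV. Sufficient and necessary conditions on the disturbance gain

Section IV-A bounds the state under this design. Section IV-B gives a lower bound for all policies. We compare the two at the end of the section.

### A. Sufficient disturbance gain

#### 1) Decoding of announcements

The next three lemmas hold whatever the plant and the disturbance are. The first shows that an announcement keeps up with a growing state.

**Lemma 2.** *In an announcement of level $y$ and order $b$, the letters of $\mathsf f$ are well defined and $\bar y_k\le2y$. If the announcement is completed, with its last letter in slot $k$, then its value $j$ satisfies*

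$$\bar y_k+N_b\le j\le\bar y_k+K^2N_b^2.$$

*Proof:* During the announcement, $\bar y$ is nondecreasing and grows by at most $N_b$ per slot. Hence $y\le\bar y\le y+N_bK^a$. So $\bar y$ lies in the initial interval, and $\bar y\le2y$ by (10). Each update of the interval allows for one slot of growth. By induction, $\bar y$ lies in the current interval when each letter of $\mathsf f$ is chosen, and in the final interval one slot after the last of them.

An update changes the length $W$ of the interval to $W/K+N_b$. The final length is therefore at most $(1+N_b)K^2+2N_b$. A further $N_b+1$ slots pass before the last letter, in which $\bar y$ grows by at most $N_b(N_b+1)$. Both inequalities follow from the definition of the value, using $K\ge2$ and $N_b\ge4$. ∎

**Lemma 3.** *Suppose the sequence sent ends with a word of order $b'$ whose last letter is sent during an announcement of level $y$ and order $b$. Then either this word is the completed announcement, or*

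$$a(b')+b'\le a(b)+b-5.$$

*Proof:* Write $a=a(b)$ and $a'=a(b')$. Define the *scale* of a slot as the sensor's exponent if the slot belongs to a frame, and as the level of the announcement otherwise. The scale is at least $\underline y$. By the triggering rule and Lemma 2, it drops by at most one per slot. Moreover, a nonzero letter sent at scale $y''$ is preceded by at most $a(b(y''))$ consecutive zeros. For frames, this holds because $L_i\le N(y'')\le a(b(y''))$.

The last letter of the word is nonzero, so it lies in the tail of the announcement. Suppose first that the tail of the word starts before the tail of the announcement. Then it contains the opening run $0^a$, so $a'\ge a+2$. Let $y''$ be the scale at the first $1$ of the word, and put $a''=a(b(y''))$. That letter is preceded by $a'$ zeros, so $a''\ge a'$. By (10), the word has at most $K^{a''}\le y''/2$ letters, and hence $y\ge y''/2$. It follows that

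$$K^{a(b+1)+b+1}>4y\ge2y''.$$

Thus $b(y'')\le b+1$ and $a''\le a+1$, contradicting $a''\ge a'\ge a+2$.

The tail of the word therefore lies within the tail of the announcement. If it ends before the final letter of (7), then it ends before the closing run $0^{N_b}$. This gives $a'+b'+N_{b'}+2\le a+b+1$, and the claim follows from $N_{b'}\ge4$.

If it ends at the final letter, then $N_{b'}=N_b$. Either the two tails coincide, in which case $b'=b$ and the word is the announcement, or the tail of the word starts at least $a'+1\ge7$ letters later. In the latter case $a'+b'\le a+b-7$. ∎

**Lemma 4.** *After reading the letters that precede any decision time, the controller is at the start of a block and holds the same pair $(j,i)$ as the sensor. In every slot of an announcement of level $y$, the input is zero or has exponent at most $y$.*

*Proof:* We use induction over the decision times. If the sensor sends a frame, both ends make the same update. If it starts an announcement, the first zero makes the controller idle.

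Suppose the controller accepts an unintended word during an announcement of level $y$ and order $b$. By Lemma 3, (8), and (9), its value is at most $y/4+2aK^a$. At most $\ell_b\le K^a$ of the ensuing blocks begin within this announcement. While $j\le y$, each raises $j$ by at most $Z(y)$. By (10), we have $j\le y$ for all of them. In particular, their lengths are at most $N(y)\le N_b$.

The accepted word is followed by a run of at least $N_b$ zeros. This is the closing run of the announcement or, if the announcement is abandoned, the opening run sent by its successors. Unless the controller is already idle, some block begins inside this run. So the controller is idle again by the end of the run. Successors have higher levels, which proves the claim about the input.

The same argument shows that the controller is idle when it reads the last letter of a completed announcement. By Lemma 3, the announcement is the longest word that ends there. It is therefore accepted, and the two ends agree again. ∎

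#### 2) Bound on the state

For a given plant, choose $\Gamma\ge1$ with the following property: if $|x_k|\le\rho$ and $|u|,|w|\le\rho$ in slot $k$, then $|x|\le\Gamma\rho$ on the closed slot. One choice works for all plants with given bounds on $\|A\|$ and $\|B\|$.

**Definition 3.** The design *covers* the plant if there is an integer $j_0\ge\underline y$ such that $\Gamma N(j_0)\le2^{N(j_0)}$ and some codebook $i_*$, with $2\le i_*\le p(j_0)$, is valid for the plant.

Fix a covered plant, and let $\epsilon$ be the margin of codebook $i_*$. Suppose $|w|\le r$ at all times. Let $j_*$ be the least integer with $j_*\ge2j_0$ and $r\le\epsilon2^{j_*}$. Put

$$y_*=j_*+Z(j_*)\le2j_*,\qquad \Psi(y)=2^y\,\Phi\big(\gamma\log_K(y\ln y)\big).$$

In this subsection, constants depend only on the design, $j_0$, $\epsilon$, and bounds on $\|A\|$ and $\|B\|$. They do not depend on $r$ or $x(0)$.

An input with exponent $j$ is bounded by $N(j)2^j$. Hence, if $j\ge j_0$, $y\ge\max\{j,j_*\}$, and the input in slot $k$ is zero or has exponent at most $j$, then

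$$|x_k|\le2^y\ \Longrightarrow\ |x|\le2^{y+N(j)}\ \text{on the closed slot }k.\tag{12}$$

Call a frame sent by the sensor *high* if it starts with exponent $j>j_*$.

**Lemma 5.** *In a frame that is not high, $|x|\le2^{y_*}$. A high frame is never followed by an announcement. In a sequence of consecutive high frames that starts at time $t_1$ with exponent $j_1$,*

$$|x(t)|\le e^{cN(j_1)^3}\,2^{j_1}\,2^{-(t-t_1)/(\gamma N(2j_1))}.\tag{13}$$

*Proof:* Consider a frame with exponent $j$, and put $\hat\jmath=\max\{j,j_*\}$. The frame has at most $N(\hat\jmath)$ slots. By (12), the state is bounded by $2^{\hat\jmath+N(\hat\jmath)^2}$ in a control frame and by $2^{\hat\jmath+Z(\hat\jmath)}$ in a zoom frame. This proves the first claim.

For high frames, we obtain three facts.

- A zoom frame ends with level at most $j+Z(j)$, which is the new exponent. A control frame follows.
- A control frame ends with level at most $j+N(j)^2\le(j-1)+H(j-1)$, by (6). Another frame follows.
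- A control frame with $i=i_*$ ends with $|x|\le2^{j-1}$, by validity and linearity. A control frame with the same index follows.

The first two facts give the second claim. The first and third show that, once a zoom frame sets $i=i_*$, the sequence of high frames contains no further zoom frame.

Put $N_1=N(2j_1)$. As long as $j\le2j_1$, we have $i_*\le p(j)\le N_1$. An index below $i_*$ is never reset, so it reaches $i_*$ through fewer than $N_1$ zoom frames. Any other index is reset to $1<i_*$ within $N_1$ zoom frames. Thus there are fewer than $2N_1$ zoom frames, each of which raises $j$ by at most $Z(2j_1)$. By (10), $j$ indeed never exceeds $2j_1$.

Every other frame in the sequence lowers $j$ by one. After $f$ frames we therefore have $j\le j_1+2N_1(Z(2j_1)+1)-f$. Each frame lasts at most $N_1$ slots, during which $|x|\le2^{j+Z(2j_1)}$. Since $N_1\le N(j_1)+1$, this gives (13). ∎

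**Lemma 6.** *Every announcement that starts after time $0$ has level at most $y_*$. During an announcement of level $y$, with $\hat y=\max\{y,j_*\}$,*

$$|x(t)|\le e^{cN(\hat y)^2}\,\Psi(\hat y).\tag{14}$$

*If it is completed with value $j$, then $2^j$ obeys the same bound and $N(j)\le N(y)+1$.*

*Proof:* By Lemma 5, an announcement that follows a frame has level at most $y_*$.

Now let slot $k$ belong to an announcement of level $y$ and order $b$. Suppose $\bar y_k\ge j_*$. Then $y\ge j_0$ by Lemma 2, so Lemma 4 and (12) give $y_{k+1}\le\bar y_k+N_b$. Either the announcement continues, or it is complete and Lemma 2 gives $y_{k+1}\le j$. In neither case does a new announcement start. If instead $\bar y_k<j_*$, then (12) gives $y_{k+1}\le j_*+N(j_*)\le y_*$. This proves the first claim.

An announcement of level $y$ starts with $|x|\le2^y$ and lasts at most $\ell(y)$ slots. During it, $|u|\le N(y)2^y$ by Lemma 4, and $|w|\le2^{j_*}$. Variation of constants and (5) give

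$$|x(t)|\le cN(\hat y)\,2^{\hat y}\,\Phi(\gamma\ell(y)).$$

Now (14) follows from (11) and (5). The bound on $2^j$ follows from Lemma 2, after enlarging $c$. Finally, (8)–(10) give $j\le2^y$, so $N(j)\le N(y)+1$. ∎

The next result combines these estimates.

**Proposition 1.** *If the design covers the plant, then there are $\xi\in\mathcal{KL}$ and constants $c,d$ such that, for all initial states, disturbances, and delays,*

$$|x(t)|\le\xi(|x(0)|,t)+e^{cN(|w|_t)^3}\psi_A^*(|w|_t)+d.$$

*Proof:* Fix $t$ and let $r=|w|_t$. By causality, we may assume $|w|\le r$ at all times.

Set aside, for now, an announcement of level $y>y_*$ at time $0$ and the high frames that directly follow it. All other announcements have level at most $y_*$. Every other maximal sequence of high frames either follows one of these announcements, or follows a frame that is not high and so starts with $j_1\le y_*$. Lemmas 5 and 6 therefore bound the state by $e^{cN(y_*)^3}\Psi(y_*)$. Since $y_*=j_*+Z(j_*)\le2j_*$, we obtain from (5) and (6)

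$$|x(t)|\le e^{cN(j_*)^3}\Psi(j_*).$$

If $j_*=2j_0$, the right side is a constant $d$. Otherwise $2^{j_*}<2r/\epsilon$. Then $j_*\le\max\{r,c\}$ and $j_*\ln j_*\le c\ln\bar r\,\ln\ln\bar r$. By (5), the right side is at most $e^{cN(r)^3}\psi_A^*(r)$.

It remains to treat an initial announcement of level $y>y_*$. In this case $|x(0)|>2^{y-1}$. The announcement is not abandoned, since its successor would have level above $y_*$. During it and the high frames that follow, Lemmas 5 and 6 give

$$|x(t)|\le\beta_y(t):=e^{cN(y)^3}\,\Psi(y)\,2^{(\ell(y)-t/\gamma)/(N(y)+2)}.$$

This is at most $\xi(|x(0)|,t)$, where

$$\xi(s,t)=se^{-t}+\sum_{y\ge\underline y}\max\{0,2^{2-y}s-1\}\,\beta_y(t).$$

The sum is locally finite in $s$, so $\xi\in\mathcal{KL}$. ∎

**Theorem 1.** *Consider the plant (1) and the channel (2). Let $\mathcal P$ be a compact set of stabilizable pairs $(A,B)$ with $h(A)<C$. There are a policy and a constant $c$, depending only on $\mathcal P$, $g$, and $\gamma$, such that the policy renders every plant in $\mathcal P$ ISpS with gain $c\,\psi_A^*$.*

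*Proof:* By Lemma 1 and compactness, there is a finite list of codebooks such that each plant in $\mathcal P$ has a valid one, with a common margin. List the first codebook twice. Choose one $\Gamma$ for all of $\mathcal P$, and let $N$ be a constant that bounds all the sizes and satisfies $\Gamma N\le2^N$. The design covers every plant in $\mathcal P$ with $j_0=\underline y$, and Proposition 1 applies. ∎

### B. Necessary disturbance gain

We now fix a plant and any policy that satisfies (3). The policy may depend on the plant, use acknowledgments, and transmit at arbitrary times.

Take $x(0)=0$, and deliver every packet sent in $[(k-1)\gamma,k\gamma)$ at time $k\gamma$. By (2), at most one packet arrives at that time. The controller thus observes one of $K$ outcomes at each of the times $\gamma,2\gamma,\dots$. The first $k$ outcomes depend only on the restriction of $w$ to $[0,k\gamma]$, and they determine $u$ on that interval.

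Let $S_R(k)$ be the set of strings of the first $k$ outcomes produced by disturbances with $|w|\le R$. These sets increase with $R$ and are closed under taking prefixes.

#### 1) Necessary packet size

Some strings must be kept free to report large disturbances. This makes the usual entropy condition strict.

**Lemma 7.** *If some policy renders (1) ISpS, then $(A,B)$ is stabilizable and $h(A)<C$.*

*Proof:* An uncontrollable mode with nonnegative real part does not decay when $w=0$, which contradicts (3) for large initial states. For the second claim we may assume $\lambda>0$. Put $D=\psi(1)+d$. Let $\eta^*$ be a unit left eigenvector of $A$ for an eigenvalue $\zeta$ with real part $\lambda$. Choose a function $w_1$ on $(0,\gamma]$, bounded by some $\rho\ge1$, with

$$\Big|\int_0^\gamma e^{-\zeta s}\eta^*w_1(s)\,ds\Big|\ge2D+1/\lambda+1.$$

Then choose an integer $\tau\ge1$ with $e^{\lambda\gamma\tau}>2(\psi(\rho)+d)$.

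Take a disturbance bounded by $1$ that produces a given string in $S_1(k)$. After time $k\gamma$, replace it by $w_1$ for one slot and by zero thereafter. Call the trajectory $x$. Suppose a disturbance bounded by $1$, with trajectory $x'$, produces the same first $k+\tau$ outcomes. The inputs agree and $|x_k-x'_k|\le2D$, so variation of constants gives

$$|\eta^*(x_{k+\tau}-x'_{k+\tau})|\ge e^{\lambda\gamma\tau}.$$

This contradicts (3). Hence every string in $S_1(k)$ has an extension of length $k+\tau$ outside $S_1(k+\tau)$, and

$$\#S_1(k)\le K^k(1-K^{-\tau})^{\lfloor k/\tau\rfloor}.$$

On the other hand, consider disturbances bounded by $1$ and supported in the first slot. Their contributions to $x_1$ fill a ball. The projections of their contributions to $x_k$ on the unstable spectral subspace therefore fill a set of volume at least $ce^{h(A)\gamma k}$, with $c>0$. By (3), this set is covered by $\#S_1(k)$ balls of a fixed radius. Letting $k\to\infty$ gives $h(A)\gamma<\ln K$. ∎

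#### 2) Lower bound on the gain

For large integers $l$, put

$$R_l=2^{4^l},\qquad \tau_l=\lfloor\log_K(l\,4^l/3)\rfloor,\qquad \Phi_l=\Phi(\gamma\tau_l).$$

A small gain forces the policy to keep many strings free for each range of amplitudes, at every time.

**Lemma 8.** *Let $l$ be sufficiently large, and suppose that*

$$\psi(\rho)+d\le\frac{\rho\,\Phi_l}{8n}\qquad\text{for all }\rho\in[R_l,R_{l+1}].\tag{15}$$

*Then, for every $k\ge0$, each string in $S_{R_l}(k)$ has at least $4^l$ extensions in $S_{R_{l+1}}(k+\tau_l)\setminus S_{R_l}(k+\tau_l)$.*

*Proof:* The norm of a matrix is at most the sum of the norms of its rows. So the norm of some row of $e^{As}$ has integral at least $\Phi_l/n$ over $[0,\gamma\tau_l]$. Aligning a disturbance with that row gives $\bar w$ with $|\bar w|\le1$ and

$$\Big|\int_0^{\gamma\tau_l}e^{A(\gamma\tau_l-s)}\bar w(s)\,ds\Big|\ge\Phi_l/n.$$

Take a disturbance bounded by $R_l$ that produces the given string. For each power of two $\rho\in(R_l^2,R_{l+1}]$, replace it after time $k\gamma$ by $\rho\bar w$ for $\tau_l$ slots and by zero thereafter. There are $2\cdot4^l$ such values of $\rho$, and each produces an extension in $S_{R_{l+1}}(k+\tau_l)$.

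Suppose two values $\rho>\rho'$ produce the same extension. The inputs then agree, so the final states differ by at least $(\rho-\rho')\Phi_l/n\ge\rho\Phi_l/(2n)$. By (3) and (15), they differ by at most $\rho\Phi_l/(4n)$. Hence the extensions are distinct.

Suppose next that the extension for $\rho$ is also produced by a disturbance bounded by $R_l$. At time $k\gamma$, both states have norm at most $R_l\Phi_l/(8n)$. Subtracting the trajectories at time $(k+\tau_l)\gamma$ gives

$$\frac{\rho\Phi_l}{n}\le\frac{\rho\Phi_l}{4n}+\|e^{A\gamma\tau_l}\|\frac{R_l\Phi_l}{4n}+R_l\Phi_l.$$

Since $\rho>R_l^2$, this implies $3R_l\le\|e^{A\gamma\tau_l}\|+4n$. That is false for large $l$, because $\tau_l=O(l)$. ∎

Summing over the starting time $k$ leads to the following result.

**Theorem 2.** *Consider the plant (1) and the channel (2). If a policy renders the plant ISpS with gain $\psi$, then $(A,B)$ is stabilizable, $h(A)<C$, and*

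$$\limsup_{r\to\infty}\frac{\psi(r)}{\psi_A^*(r)}\ge c_0,$$

*where $c_0>0$ depends only on $A$, $g$, and $\gamma$.*

*Proof:* The first two claims are Lemma 7. From the definitions, $T(R_{l+1})\le\gamma\tau_l+c$. By (5), there is a constant $c_1$ such that $\psi_A^*(\rho)\le c_1\rho\Phi_l$ for all large $l$ and all $\rho\le R_{l+1}$. Put $c_0=1/(8nc_1)$, and suppose the upper limit is smaller than $c_0$. Since $d/\psi_A^*(\rho)\to0$, condition (15) holds for all large $l$.

Define

$$q_l(k)=K^{-k}\,\#S_{R_l}(k)\le1,\qquad Q_l=\sum_{k\ge0}q_l(k)\ge1.$$

Since $4^lK^{-\tau_l}\ge3/l$, Lemma 8 gives, for all large $l$ and all $k\ge0$,

$$q_l(k+\tau_l)\le(1-3/l)\,q_l(k),\tag{16}$$

$$q_{l+1}(k+\tau_l)\ge q_l(k+\tau_l)+(3/l)\,q_l(k).\tag{17}$$

Summing (16) along each residue class modulo $\tau_l$ gives $Q_l\le l\tau_l/3=O(l^2)$. Summing (17) over $k$, and using $q_{l+1}\ge q_l$ for the first $\tau_l$ terms, gives $Q_{l+1}\ge(1+3/l)Q_l$. Thus $Q_l$ grows at least as fast as a positive multiple of $l^3$, which is a contradiction. ∎

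Theorems 1 and 2 match: a multiple of $\psi_A^*$ is achievable, and no function that is $o(\psi_A^*)$ is. Uncertainty over a compact set of constant parameters, however large, changes neither the stabilizability condition nor this order.

The two factors in $T(r)$ have distinct roles in the design. About $\log_K\ln r$ letters describe the size of the state. The opening run of about $\log_K\ln\ln r$ letters marks when the description begins. Theorem 2 shows that no policy can save an unbounded number of these letters at all large amplitudes.

**Remark 2.** The condition $h(A)<C$ reads $2^g>e^{h(A)\gamma}-1$. For a scalar plant with disturbance bound $M$ and threshold $J$, the necessary packet size in [10] satisfies $2^g\ge(1+M/(AJ))(e^{A\gamma}-1)$. Its limit as $J\to\infty$ is thus the exact boundary over all policies. Timing alone suffices for a stabilizable plant exactly when $h(A)\gamma<\ln2$. The value $\ln2/A$ already appears in [8] for scalar threshold triggers. •

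**Remark 3.** The proofs use the channel only through its alphabet of $K$ letters. All three theorems therefore also hold for a noiseless time-triggered link that carries one of $K\ge2$ symbols every $\gamma$ seconds, with $C=(\ln K)/\gamma$. In that setting, they give a sharp quantitative counterpart, for large disturbances, of the impossibility result of [15]. •

## V. Extension to plants without prior bounds

We now drop all knowledge of $A$ and $B$ other than their dimensions. The same design applies, with a function $N$ that admits more codebooks as the state grows.

**Theorem 3.** *Consider the channel (2), and fix the dimensions $n$ and $m$. Let $\omega:[0,\infty)\to[1,\infty)$ be continuous, nondecreasing, and unbounded. There is a single policy that renders every stabilizable plant (1) with $h(A)<C$ ISpS with gain $c\,\omega\,\psi_A^*$. The constant $c$, as well as $\xi$ and $d$ in (3), may depend on the plant.*

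*Proof:* The neighborhoods in Lemma 1 form an open cover of this set of plants. Since the set lies in a Euclidean space, a countable subcover exists. List its codebooks, with the first one listed twice.

Let $N(0)$ be an integer at least the size of the first codebook. Let $N$ increase by one at points $r_1<r_2<\cdots$ and be constant between them. Choose these points with $r_{k+1}>2^{r_k}$, so that (6) holds, and so large that $N(r)^4\le\ln\omega(r)$ for $r\ge r_1$.

Since $N$ is unbounded, the design covers every plant in the set, with $j_0$ depending on the plant. For each constant $c$, the ratio $e^{cN(r)^3}/\omega(r)$ is bounded in $r$. The result follows from Proposition 1. ∎

**Remark 4.** By Theorem 2, this policy stabilizes every plant of the given dimensions that can be stabilized over the channel at all. For example, take $g=0$ and $n=m=1$. One scheme with empty packets renders every plant with $0<A<(\ln2)/\gamma$ and $B\ne0$ ISpS, with gain $O\big(\omega(r)\,r(\ln r\,\ln\ln r)^{A\gamma/\ln2}\big)$. It uses no knowledge of $A$, of the sign or size of $B$, or of the disturbance. •

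## VI. Conclusions

We have determined the optimal order of the ISpS gain of a linear plant controlled through fixed-size packets with bounded unknown delay. It is the open-loop gain over the time needed to report the size of a disturbance and to mark the start of that report. One event-triggered policy attains this order throughout any compact set of plants that the channel can stabilize. Another comes within an arbitrarily slowly growing factor of it for all such plants.

We do not know whether this last factor is necessary. Our constants are large and have not been optimized. Output feedback, time-varying parameters, and unsynchronized clocks are not treated here.

## Appendix: Proof of Lemma 1

Let $E$ be the spectral subspace of $A$ for the eigenvalues with nonnegative real part, and let $\Pi$ be the spectral projection onto it. For large $L$ we have $\|e^{A\gamma L}(I-\Pi)\|\le1/8$.

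Split $E$ into real generalized eigenspaces. On one with real part $\alpha\ge0$, the norm of $e^{A\gamma L}$ is at most a polynomial in $L$ times $e^{\alpha\gamma L}$. Taking a product of grids, we can cover the image of the unit ball under $e^{A\gamma L}\Pi$ by $e^{(h(A)\gamma+o(1))L}$ balls of radius $1/8$ with centers in $E$. Since $h(A)\gamma<\ln K$, this number is at most $K^{L-3}-1$ for large $L$. Fix such an $L$.

By stabilizability, $E$ lies in the reachable subspace. For each center $z$, choose a continuous input that steers the undisturbed plant from $0$ to $-z$ in time $\gamma$. These inputs form $\mathcal U$. Let $\kappa(x_0)$ be the input for a center within $1/8$ of $e^{A\gamma L}\Pi x_0$. For the plant $(A,B)$ and $w=0$, this gives $|x_L|\le1/4$.

The final state depends continuously on the plant, uniformly over $|x_0|\le1$ and the finite set $\mathcal U$. A disturbance bounded by $\epsilon$ changes it by at most $\epsilon\Phi(\gamma L)$. Hence $|x_L|\le1/2$ for all nearby plants once $\epsilon$ is small. ∎
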